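# One-Pass Sketches for Robust Caching Need Θ(log log N) Bits per Item

Claude

*Autonomous unpublished manuscript*

## Abstract

A robust cache reads a stream of $N$ items and must later recognize perturbed copies of them. We determine its memory cost up to a constant factor when the items are random high-dimensional vectors, or random signatures from a locality-sensitive hash (LSH) family of constant range. The cost is $\Theta(N\log\log N)$ bits. In contrast, $O(N)$ bits suffice if the sketch may be built offline, and also if queries are exact copies.

The result follows from a tradeoff. A one-pass algorithm that ends with $L$ bits per item must at some point hold $e^{-O(L)}\log N$ bits per item. A sequence of rounded count arrays matches this bound up to the constant in the exponent. The lower bound holds for every algorithm, in every dimension, with constant two-sided error.

## 1 Introduction

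Near neighbor sketches compress a data stream while retaining the ability to compare it with a future query. Coleman, Baraniuk and Shrivastava (2020) build such a sketch from repeated arrays of counts (RACE). Each item increments counters chosen by LSH functions of range $r$, and the query reads the counters that its own hash values select. One application they propose is *robust caching*, a Bloom filter that tolerates perturbed queries. Their analysis charges $\log N$ bits for every counter. Their implementation uses 16 bits, and they suggest that fewer would do.

This raises a question. *Is the counter width a real cost of robust caching in one pass?* For unrelated items, $O(N)$ counters suffice, and they can be rounded to $O(1)$ bits on average after the stream ends. The extra precision is used only while the sketch is being built. A Bloom filter has no such construction cost, so one might hope to remove it with a better update rule or a different data structure.

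We show that the cost can be reduced exponentially but cannot be removed.

### 1.1 Our Contribution

Suppose that an algorithm uses at most $\Lambda N$ bits during the stream and outputs a sketch of $LN$ bits. We prove that

$$\Lambda\ \ge\ e^{-O(L)}\log N .$$

We also give a variant of RACE, with a parameter $1\le E\le\log N$, that achieves

$$L=O(\log 2E),\qquad \Lambda=O\Big(\log(2E)\Big(1+\frac{\log N}{E}\Big)\Big).$$

Two tight bounds follow.

- The optimal working memory is $\Theta(N\log\log N)$ bits.
- Producing a sketch of $O(N)$ bits takes $\Theta(N\log N)$ bits of working memory. For this task, full-width RACE counters are optimal among all algorithms.

Section 2.2 defines the problem and Section 4 states the results formally.

## 2 Applications

**Robust Caching:** A cache often only has to decide whether it has seen something similar. Reporting the *index* $I$ of the similar item costs $\Omega(\log N)$ bits per item even offline. This follows from Fano's inequality, since a sketch $S$ and a query carry at most $H(S)/N$ bits of information about $I$. Our result gives the cost of the decision alone.

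**Distributed Data Streaming:** A device that summarizes a stream pays for working memory locally and for the final sketch in transmission. Our tradeoff shows that these two costs cannot be minimized together.

### 2.1 Related Work

| Method | Perturbed queries | Working bits per item | Final bits per item |
|---|---|---|---|
| Bloom filter | no | $O(1)$ | $O(1)$ |
| One LSH fingerprint per item | yes | $O(\log N)$ | $O(\log N)$ |
| Shared counters, rounded at the end | yes | $O(\log N)$ | $O(1)$ |
| This work, upper bound | yes | $O(\log\log N)$ | $O(\log\log N)$ |
| This work, lower bound | yes | $\ge e^{-O(L)}\log N$ | $L$ |

*Table 1. One-pass caches for random items at constant error rates.*

**Filters:** Kirsch and Mitzenmacher (2006) introduced distance-sensitive Bloom filters, and Engels et al. (2021) use them for near neighbor search. Goswami et al. (2017) and Biton et al. (2026) prove lower bounds for filters without false negatives. Those bounds concern the finished sketch, which in our setting can have linear size.

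For exact membership, the offline cost is known precisely (Carter et al., 1978; Guo and Li, 2026), and one-pass construction raises it by only a constant factor (Lovett and Porat, 2010). Pagh et al. (2013) obtain a $\log\log N$ term when $N$ is unknown, and our algorithm shares their use of a sequence of filters. Here $N$ is known, and the term has a different cause. We know of no earlier superlinear lower bound for our problem, and no earlier one-pass algorithm with $o(N\log N)$ bits.

**Shared counters:** It is well known that a sum of $N$ random patterns in $O(N)$ coordinates supports recognition (Bogacz et al., 2001; Thomas et al., 2021). Amit and Fusi (1994) and Benna and Fusi (2016) study the effect of limited precision for specific classes of update rules.

**The coin problem:** The closest lower bound is due to Braverman, Garg and Woodruff (2020). They show that computing the majority of $N$ random bits in a stream takes $\Omega(\log N)$ memory. We borrow their idea of summing information over time scales. Their problem prescribes the statistic to be tracked, whereas a cache may choose any nonlinear test and may choose it during the stream. That freedom changes the answer, and handling it is the main work of this paper.

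**Decompositions of polynomials:** Lemma 2 uses the energy-increment method of regularity lemmas. It is related to decompositions of a fixed Gaussian polynomial (De and Servedio, 2014; Herry et al., 2024). We instead decompose a random polynomial along a filtration.

### 2.2 Problem Statement

Fix $r\ge2$, $\rho\in(0,1)$, and error rates $\epsilon,\delta>0$ with $\alpha:=1-\epsilon-\delta>0$. Implicit constants may depend on these parameters. The items $X_1,\dots,X_N$ are independent. A *fresh* query is an independent item. A *perturbed* query is derived from $X_I$, where $I$ is uniform in $[N]$. We consider two models.

- **Signature model.** Items are uniform in $\mathbb Z_r^d$. Each coordinate of a perturbed query is independently copied from $X_I$ with probability $\rho$ and resampled otherwise.
- **Vector model.** Items are standard Gaussian in $\mathbb R^d$. A perturbed query is $\rho X_I+\sqrt{1-\rho^2}\,G$, where $G$ is independent and standard Gaussian.

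The signature model is an instance of the equidistant case of Coleman et al. It arises when $d$ SimHash functions are applied to orthogonal vectors, and when MinHash values of disjoint sets are rehashed to range $r$. In the vector model the algorithm sees the raw data.

**Definition 1.** A *one-pass robust cache* has states $M_0,\dots,M_N$, where $M_j$ is any function of $j$, $M_{j-1}$, $X_j$ and free random bits. From the final state $S=M_N$, it accepts a fresh query with probability at most $\epsilon$ and a perturbed query with probability at least $1-\delta$. It has *working memory* $\Lambda N$ and *final size* $LN$ if every state fits in $\Lambda N$ bits and $S$ fits in $LN$ bits. We take $\Lambda\ge L\ge1$.

### 2.3 Background

Information is measured in nats. Integrals and $L^s$ norms refer to the standard Gaussian measure $\gamma$. Tensors and matrices carry the Hilbert–Schmidt norm, and $\|\cdot\|_{\rm tr}$ is the trace norm. See Janson (1997) for the Gaussian facts below.

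**Hermite expansion.** For a tensor $A$ of order $k$, let $H_k(A)(y)=\langle A,{:}y^{\otimes k}{:}\rangle/\sqrt{k!}$ be its Hermite polynomial. It depends only on the symmetrization of $A$, and $H_k$ is an isometry on symmetric tensors. The noise operator $U_\sigma$ multiplies it by $\sigma^k$. We apply $H_p$ row by row to a matrix whose rows are tensors of order $p$. If the rows of $A$ are indexed by one of its $k$ legs, then for bounded Lipschitz $f$,

$$\sqrt k\int f\,H_k(A)=\int\langle\nabla f,H_{k-1}(A)\rangle. \tag{1}$$

**Hypercontractivity.** A scalar or vector polynomial $P$ of degree at most $k$ satisfies

$$\|P\|_s\le(s-1)^{k/2}\|P\|_2\quad(s\ge2),\qquad \|P\|_2\le3^k\|P\|_1. \tag{2}$$

**Wick products.** For vector polynomials, let $u\diamond u'$ be the sum of the Wick products of corresponding coordinates. Then

$$\langle u,u'\rangle=\sum_{a\ge0}\frac{\nabla^au\diamond\nabla^au'}{a!},\qquad u\diamond u'=\sum_{b\ge0}\frac{(-1)^b}{b!}\langle\nabla^bu,\nabla^bu'\rangle. \tag{3}$$

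Also $H_p(A)\diamond H_p(A')=\binom{2p}{p}^{1/2}H_{2p}(A^\top A')$, which has $L^2$ norm at most $2^p\|A^\top A'\|$.

**Entropy bounds.** If $\nu=f\gamma$ has relative entropy $D$ with respect to $\gamma$, then for every set $A$ and every $\tau>1$,

$$\nu(A)\ln\frac1{\gamma(A)}\le D+1,\qquad \nu(f>\tau)\ln\tau\le D+1. \tag{4}$$

## 3 Intuition

Our algorithm uses a RACE with one row for each $K$-subset $V$ of the first $d'$ hash values, so it has $m=\binom{d'}K$ rows. Row $V$ has $r$ counters, addressed by $l_V(x)=\sum_{i\in V}x_i\bmod r$.

> **Algorithm 1: One-Pass Sketching**
>
> Divide the stream into $E$ epochs of nearly equal length. For each epoch, of length $n$:
> 1. Set all counters to zero.
> 2. For each item $x$ and each row $V$, increment $A_V[l_V(x)]$.
> 3. Round each $A_V[v]-n/r$ to an adjacent multiple of $\sqrt n$, independently and without bias. Archive the rounded array $\hat A$.

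> **Algorithm 2: Querying**
>
> Accept $q$ if some archived array has $\frac1m\sum_V\hat A_V[l_V(q)]\ge\frac12\rho^K(1-1/r)$.

Only one epoch has wide counters at any time, which divides their cost by $E$. Each epoch needs a false positive rate of about $1/E$, which multiplies the number of counters by $\log E$. Taking $E\approx\log N$ balances the two effects.

For the lower bound, cut the stream into $g$ windows. The memory is shared among roughly $\log N$ time scales. So for some $g$, the state shortly after a window holds only $D\approx g\Lambda/\log N$ nats about each item in that window. Given this state, the mean of the item has moved by about $\sqrt D$.

If the final test were a linear function of unit norm, a typical window would determine a part of it of norm $1/\sqrt g$. The test would then gain about $\sqrt{D/g}$ on stored items, which forces $\Lambda\gtrsim\log N$.

A nonlinear test presents two difficulties. It can multiply new directions by old ones, and its new part can be much larger on stored items than on random points. Lemma 2 separates old from new. Lemma 3 shows that a final sketch with $L$ bits per item can magnify the new part by only $e^{O(L)}$.

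## 4 Theory

This section states the results in the order in which they are used. Complete proofs appear in the supplementary materials. Throughout, $N$ is sufficiently large.

### 4.1 Rounded Count Arrays

**Theorem 1.** *Fix $\beta>0$ and let $d\ge N^\beta$. In both models, for every integer $1\le E\le\log N$, there is a one-pass robust cache with final size $O(N\log 2E)$ and working memory $O\big(N\log(2E)(1+E^{-1}\log N)\big)$.*

### 4.2 Choosing a Time Scale

For the lower bound, it suffices to consider deterministic updates in the vector model with $L\le\ln\ln N$ (Section 6.2). Let $h_S:\mathbb R^d\to[0,1]$ be the acceptance probability. Put $\sigma=\sqrt\rho$ and expand

$$\phi:=U_\sigma h_S=\int\phi+\sum_{k\ge1}\sigma^kH_k(\Phi_k),\qquad\sum_k\|\Phi_k\|^2\le1.$$

Let $Y_j=\sigma X_j+\sqrt{1-\sigma^2}\,G_j$, with independent standard Gaussians $G_j$. Correctness gives

$$\frac1N\sum_j\mathbb E\Big[\phi(Y_j)-\int\phi\Big]\ge\alpha. \tag{5}$$

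Set $\tau=\exp(400L/\alpha^2)$. Let $J=O(L)$ be the least integer with $\sqrt\tau\,\sigma^J\le\alpha/4$, and let $g_0=\lfloor N^{1/(800J^2)}\rfloor$. Note that $g_0\ge\max(27,J)$. Write $M_j=S$ for $j>N$.

Given a window length $n$, put $g=\lfloor N/n\rfloor$. For $0\le t<g$, window $t$ consists of the indices in $(tn,(t+1)n]$. Define

$$\mathcal F_t=(X_j)_{j\le tn},\qquad \mathcal W_t=(\mathcal F_t,M_{(t+2)n}).$$

When we discuss window $t$, the pair $(X,Y)$ denotes $(X_j,Y_j)$ for a uniformly random $j$ in that window. Let $D_t=I(X;\mathcal W_t)$.

**Lemma 1.** *There is a window length for which $g_0\le g\le g_0^2$ and $\sum_tD_t\le\theta g^2$, where $\theta=16\Lambda/\ln g_0$.*

We fix this length and set $\eta=g^{-12J}$.

### 4.3 Old and New Parts of the Test

Let $\Theta$ be a tensor of order $k\le J$ with one distinguished leg. Suppose that $\Theta$ is a function of $(\mathcal F_t,S)$ and that $\|\Theta\|\le1$. Symmetrize it over the other $k-1$ legs. For $0\le a<k$, let $\Theta^{(a)}$ be the result viewed as a matrix, with rows indexed by the distinguished leg and $a$ other legs.

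Let $B_a$ project onto the eigenvectors of

$$\Sigma_a=\mathbb E\big[\Theta^{(a)}\Theta^{(a)\top}\mid\mathcal W_t\big]$$

whose eigenvalues exceed $\eta$. Then $B_a$ is determined by $\mathcal W_t$ and has rank at most $1/\eta$.

**Definition 2.** The *visible mass* of $\Theta$ is $\operatorname{vis}_t(\Theta)=\max_a\|B_a\Theta^{(a)}\|^2$.

This is the mass of $\Theta$ in directions that can be predicted shortly after window $t$.

**Lemma 2.** *For each $k\le J$ there are decompositions $\Phi_k=\Phi^{\rm old}_{t,k}+\sum_{j=1}^k\Theta_{t,k,j}$, for $0\le t<g$, into functions of $(\mathcal F_t,S)$ with the following properties.*

1. *$\|\Phi^{\rm old}_{t,k}\|\le\|\Phi_k\|$, and $\Phi^{\rm old}_{t,k}$ lies in a subspace of dimension at most $\eta^{-6k}$ determined by $\mathcal F_t$.*
2. *$\|\Theta_{t,k,j}\|\le1$. With leg $j$ distinguished, $\sum_t\operatorname{vis}_t(\Theta_{t,k,j})\le5$.*

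### 4.4 Contribution of Each Part

Let $c_\sigma=2\sigma^2/(1-\sigma^2)$. We use the word *advice* for a finite-valued function of $(\mathcal W_t,S)$. Given advice $Z$, let $f$ be the density of $Y$ with respect to $\gamma$, conditional on $\mathcal S=(\mathcal F_t,S,Z)$. Put

$$\hat f=\min(f,\tau),\qquad\pi_t=\mathbb E\int(f-\hat f).$$

**Lemma 3.** *Suppose $D_t\le g^2$, and let $\Theta$ be as in Section 4.3. There is advice with at most $\exp(\eta^{-5})$ values such that, whenever $Z$ includes it,*

$$\Big|\mathbb E\int\hat f\,H_k(\Theta)\Big|\le\sqrt{c_\sigma3^k\tau\,D_t\big(\mathbb E\operatorname{vis}_t(\Theta)+1/g\big)}.$$

**Lemma 4.** *For any advice, the old part $\ell=\sum_{k\le J}\sigma^kH_k(\Phi^{\rm old}_{t,k})$ satisfies $\mathbb E\int\hat f\ell\le N^{-1/4}+\sqrt{2\pi_t}$.*

### 4.5 Sketch Size

**Theorem 2.** *There is a constant $C=C(r,\rho,\alpha)$ such that, in both models and for every $d$, every one-pass robust cache satisfies $\Lambda\ge e^{-CL}\ln N$.*

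**Corollary 2.1.** *Fix $\beta>0$ and let $d\ge N^\beta$. The least working memory of a one-pass robust cache is $\Theta(N\log\log N)$. If the final size must be at most $LN$, for a sufficiently large constant $L$, the least working memory is $\Theta(N\log N)$.*

## 5 Conclusion

Tolerating perturbations costs a constant number of bits per random item, and so does building an exact filter in one pass. Doing both costs $\Theta(\log\log N)$. Count arrays attain this bound when they are periodically rounded and restarted.

Our bounds do not determine the leading constant. The lower bound uses random data, so it also applies to algorithms with worst-case guarantees, but the upper bound relies on the items being unrelated. The constants depend on the hash range, and the case where $r$ grows with $N$ remains open.

## References

- D. Amit, S. Fusi. Learning in neural networks with material synapses. *Neural Computation*, 1994.
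- M. Benna, S. Fusi. Computational principles of synaptic memory consolidation. *Nature Neuroscience*, 2016.
- D. Biton, S. Hahiashvili, N. Keren, G. Einziger, R. Friedman. CapCover filter: Semantic approximate membership queries over embeddings. arXiv:2611.20132, 2026.
- R. Bogacz, M. Brown, C. Giraud-Carrier. Model of familiarity discrimination in the perirhinal cortex. *J. Computational Neuroscience*, 2001.
- M. Braverman, S. Garg, D. Woodruff. The coin problem with applications to data streams. FOCS 2020.
- L. Carter, R. Floyd, J. Gill, G. Markowsky, M. Wegman. Exact and approximate membership testers. STOC 1978.
- B. Coleman, R. Baraniuk, A. Shrivastava. Sub-linear memory sketches for near neighbor search on streaming data. ICML 2020; arXiv:1902.06687.
- A. De, R. Servedio. Efficient deterministic approximate counting for low-degree polynomial threshold functions. STOC 2014.
- J. Engels, B. Coleman, A. Shrivastava. Practical near neighbor search via group testing. arXiv:2106.11565, 2021.
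- M. Goswami, R. Pagh, F. Silvestri, J. Sivertsen. Distance sensitive Bloom filters without false negatives. SODA 2017.
- A. Guo, J. Li. Hallucination is a consequence of space-optimality: A rate-distortion theorem for membership testing. arXiv:2602.00906, 2026.
- R. Herry, D. Malicet, G. Poly. Limit distributions for polynomials with independent and identically distributed entries. arXiv:2412.06749, 2024.
- S. Janson. *Gaussian Hilbert Spaces*. Cambridge, 1997.
- A. Kirsch, M. Mitzenmacher. Distance-sensitive Bloom filters. ALENEX 2006.
- S. Lovett, E. Porat. A lower bound for dynamic approximate membership data structures. FOCS 2010.
- R. O'Donnell. *Analysis of Boolean Functions*. Cambridge, 2014.
- R. Pagh, G. Segev, U. Wieder. How to approximate a set without knowing its size in advance. FOCS 2013.

## 6 Supplementary Materials

### 6.1 Rounded Count Arrays

**Proof of Theorem 1.** Taking coordinate signs turns the vector model into the signature model with $r=2$ and correlation $\frac2\pi\arcsin\rho$. So consider the signature model.

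Put $K=\lfloor1/\beta\rfloor+1$ and $8\lambda=\rho^K(1-1/r)$. For a large constant $C_0$, let $d'$ be least such that

$$m=\binom{d'}K\ge C_0\lceil N/E\rceil\ln(2E).$$

Then $m=O(N\log(2E)/E)$ and $d'=O(N^{1/K})\le d$. Before rounding, the score of an epoch is $\sum_i\zeta(X_i-q)$, where

$$\zeta(u)=\frac1m\sum_V\Big(\mathbf 1[l_V(u)=0]-\frac1r\Big).$$

*Unrelated items.* Their differences $X_i-q$ are independent and uniform. For uniform $u$ and $V\ne V'$, the pair $(l_V(u),l_{V'}(u))$ is uniform. Thus $\zeta$ has mean zero and variance at most $1/m$.

Since $\zeta$ has degree $K$, hypercontractivity on $\mathbb Z_r^d$ (O'Donnell, 2014, Chapter 10) gives $\mathbb E|\zeta|^3=O((\mathbb E\zeta^2)^{3/2})$. By the Berry–Esseen theorem, the unrelated items of an epoch contribute more than $\lambda$ in absolute value with probability at most $2e^{-\lambda^2m/2n}+O(n^{-1/2})$.

*The matching item.* Its contribution has mean $8\lambda$. Disjoint sets $V$ give independent terms, so its variance is at most $K^2/d'$. It exceeds $7\lambda$ with probability $1-o(1)$.

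*Rounding.* The rounding error in a score is an average of $m$ independent centered variables, each in an interval of length $\sqrt n$. By Hoeffding's inequality, it exceeds $\lambda$ in absolute value with probability at most $2e^{-2\lambda^2m/n}$.

Take a union bound over the epochs. For large $C_0$, outside an event of probability $\min(\epsilon,\delta)/2$, a fresh query scores at most $2\lambda$ in every epoch. With the same guarantee, a perturbed query scores at least $5\lambda$ in its own epoch. The threshold is $4\lambda$.

*Memory.* Each counter has variance at most $n$, so each archived multiplier of $\sqrt n$ has expected absolute value $O(1)$. Store these integers in signed unary. The archive then has expected length $O(Em)$. Give up if it exceeds this bound by a factor $2/\min(\epsilon,\delta)$. By Markov's inequality, this adds at most $\min(\epsilon,\delta)/2$ to each error rate. The live counters use $O(m\log N)$ bits. ∎

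### 6.2 Choosing a Time Scale

**Reductions.** Suppose that we have a cache for signatures. Quantize each Gaussian coordinate into $r$ equiprobable intervals. At Gaussian correlation $\rho'$, the transition matrix $P_{\rho'}$ from item symbol to query symbol is doubly stochastic, and it tends to the identity as $\rho'\to1$.

The transition matrix $T$ of the signature model is doubly stochastic with positive entries. Hence $P_{\rho'}^{-1}T$ is doubly stochastic for some $\rho'=\rho'(r,\rho)<1$. Passing each query symbol through this channel gives a cache for vectors with the same memory and error rates.

By averaging, we can fix the random bits of the algorithm while keeping the two acceptance probabilities at least $\alpha$ apart. This is all that (5) requires. Finally, if $L>\ln\ln N$, then Theorem 2 follows from $\Lambda\ge1$.

**Proof of Lemma 1.** Let $a(s)=\sum_{j\le N}I(X_j;M_{j+s}\mid X_{<j})$. The chain rule gives

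$$\sum_{s=1}^Na(s)\le\sum_{i\le2N}H(M_i)\le2\Lambda N^2.$$

The sum of $1/s$ over the integers in $[N/g_0^2,N/g_0]$ is at least $\frac12\ln g_0$. So some $n$ in this range has $n\,a(n)\le4\Lambda N^2/\ln g_0$.

For $j$ in window $t$ we have $j+n\le(t+2)n$. Independence and data processing give

$$I(X_j;\mathcal W_t)\le I(X_j;M_{(t+2)n}\mid X_{<j})\le I(X_j;M_{j+n}\mid X_{<j}).$$

By convexity, $D_t$ is at most the average of the left side over the window. Hence $\sum_tD_t\le a(n)/n$. The claim follows from $N/n\le2g$. ∎

### 6.3 Old and New Parts of the Test

**Proof of Lemma 2.** Fix $k$ and drop it from the notation. Identify a tensor with its multilinear form in independent standard Gaussian vectors $z_1,\dots,z_k$. This is an isometry into $L^2$. Let $\mathsf P$ be the orthogonal projection onto multilinear forms.

Let $F_j(z_{>j})$ be the tensor of order $j$ obtained by inserting $z_{j+1},\dots,z_k$ into $\Phi$. Then $\mathbb E_z\|F_j\|^2=\|\Phi\|^2\le1$.

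We will construct orthogonal projections $\Pi_{t,j}(z_{>j})$ on tensors of order $j$. They will be determined by $\mathcal F_t$, increase with $t$, and have rank at most $\eta^{-6j}$.

*The decomposition.* Given the projections at time $t$, define

$$T_0=1,\qquad T_j=\Pi_{t,j}(T_{j-1}\otimes z_j),\qquad R_j=\big\langle(1-\Pi_{t,j})F_j,\;T_{j-1}\otimes z_j\big\rangle.$$

Then $\langle F_{j-1},T_{j-1}\rangle=\langle F_j,T_j\rangle+R_j$. Summing over $j$ and applying $\mathsf P$ gives the decomposition, with

$$\Phi^{\rm old}_t=\mathsf P\langle\Phi,T_k\rangle,\qquad\Theta_{t,j}=\mathsf PR_j.$$

For every fixed $z_{>j}$ and every tensor $u$ of order $j$,

$$\mathbb E_{z_{\le j}}\langle u,T_{j-1}\otimes z_j\rangle^2\le\|u\|^2. \tag{6}$$

This is clear for $j=1$. For $j>1$, let $u[z_j]$ denote insertion of $z_j$ into the last leg. The inner product equals $\langle\Pi_{t,j-1}u[z_j],T_{j-2}\otimes z_{j-1}\rangle$, whose first argument does not depend on $z_{<j}$. By induction, its mean square over $z_{<j}$ is at most $\|u[z_j]\|^2$, which has mean $\|u\|^2$.

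Inequality (6) gives $\|\Theta_{t,j}\|\le1$ and $\|\Phi_t^{\rm old}\|\le\|\Phi\|$. Summed over an orthonormal basis of the range of $\Pi_{t,j}$, it also gives

$$\mathbb E_{z_{\le j}}\|T_j\|^2\le\eta^{-6j}. \tag{7}$$

The projection $\Pi_{t,k}$ does not depend on $z$. The tensor $\Phi_t^{\rm old}$ is the image of $\Pi_{t,k}\Phi$ under a linear map determined by $\mathcal F_t$. This proves property 1.

*The projections.* Start with $\Pi_{0,j}=\Pi_{1,j}=0$. Once $\Theta_{t,j}$ is defined, so are its projections $B_a$, and they are determined by $\mathcal F_{t+2}$.

Take an orthonormal basis of the range of each $B_a$. For each ordering of the legs other than $j$, place each basis tensor on leg $j$ and the first $a$ other legs. This produces at most $k!/\eta$ multilinear forms $b(z_V)$ of unit norm, each with $j\in V$. Put $\hat b=b\,\mathbf 1[|b|\le1/\eta]$. By (2), $\|b-\hat b\|_2\le3^k\eta$.

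For fixed $z_{>j}$, define an operator on square-integrable functions $\xi$ of $z_{<j}$ by

$$A_b\xi=\mathbb E_{z_{\le j}}\big[\xi\,\hat b\;T_{j-1}\otimes z_j\big].$$

The coordinates of $z_j$ are orthonormal. Bessel's inequality and (7) give

$$\|A_b\|^2=\mathbb E_{z_{<j}}\big\|\mathbb E_{z_j}[\hat b\,T_{j-1}\otimes z_j]\big\|^2\le\mathbb E_{z_{\le j}}\|\hat b\,T_{j-1}\|^2\le\eta^{-2-6(j-1)}.$$

So $A_b$ has at most $\eta^{-4-6(j-1)}$ singular values above $\eta$. Define the range of $\Pi_{t+2,j}$ by adding the corresponding left singular vectors, for all $b$, to the range of $\Pi_{t+1,j}$. The rank never exceeds $g\,k!\,\eta^{-5-6(j-1)}\le\eta^{-6j}$, and

$$\|(1-\Pi_{t+2,j})A_b\|_{\rm op}\le\eta. \tag{8}$$

*The visible mass.* Put $\Delta_t^2=\mathbb E_z\|(\Pi_{t+2,j}-\Pi_{t,j})F_j\|^2$. The projections increase with $t$, so $\sum_t\Delta_t^2\le2$.

Symmetrization is an average over orderings. Therefore $\|B_a\Theta_{t,j}^{(a)}\|$ is at most the supremum of $\mathbb E_z[R_j\Xi]$ over orderings and multilinear forms

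$$\Xi=\sum_{i\le1/\eta}b_i(z_V)\,\xi_i(z_{V^c}),\qquad\sum_i\|\xi_i\|_2^2=1.$$

Here the $b_i$ are the basis forms for the given $a$ and ordering. Note that $\|\Xi\|_2=1$ and $\sum_i\|\xi_i\|_2\le\eta^{-1/2}$.

Split $R_j=R'+R''$ according to $1-\Pi_{t,j}=(\Pi_{t+2,j}-\Pi_{t,j})+(1-\Pi_{t+2,j})$. By (6), $\|R'\|_2\le\Delta_t$ and $\|R''\|_2\le1$.

Since $b_i$ and $\xi_i$ depend on disjoint variables, replacing every $b_i$ by $\hat b_i$ changes $\Xi$ by at most $3^k\sqrt\eta$ in $L^2$. Since $\xi_i$ does not depend on $z_j$, (8) gives

$$\big|\mathbb E_z[R''\hat b_i\xi_i]\big|=\big|\mathbb E_{z_{>j}}\big\langle F_j,(1-\Pi_{t+2,j})A_{b_i}\xi_i\big\rangle\big|\le\eta\|\xi_i\|_2.$$

Altogether, $\sqrt{\operatorname{vis}_t(\Theta_{t,j})}\le\Delta_t+(3^k+1)\sqrt\eta\le\Delta_t+1/g$. The sum of the squares over $t$ is at most $4+2/g\le5$. ∎

### 6.4 Contribution of Each Part

**Proof of Lemma 3.** Write $\mathcal W=\mathcal W_t$, $m=k-1$, $w=H_m(\Theta^{(0)})$ and $\chi=\mathbf 1[f<\tau]$. Let $f_W$ be the density of $Y$ given $\mathcal W$. Given $\mathcal F_t$, both $\mathcal W$ and $\mathcal S$ take finitely many values, and both densities are smooth, bounded and Lipschitz.

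Given $\mathcal W$, the variable $\mathcal S$ depends only on later items, so it is independent of $Y$. Hence $f=\mathbb E[f_W\mid\mathcal S]$. For every function $\psi\ge0$ determined by $\mathcal S$, it follows that

$$\mathbb E\int f_W\,\mathbb E[\chi\psi\mid\mathcal W]=\mathbb E\int f\chi\psi\le\tau\,\mathbb E\int\psi. \tag{9}$$

*Step 1: integration by parts.* Put $\bar w(y)=\mathbb E[\chi(y)w(y)\mid\mathcal W]$. We have $\nabla\hat f=\chi\nabla f$ almost everywhere, so (1) gives

$$\sqrt k\;\mathbb E\int\hat fH_k(\Theta)=\mathbb E\int\chi\langle\nabla f,w\rangle=\mathbb E\int\langle\nabla f_W,\bar w\rangle.$$

Differentiating the Gaussian kernel gives

$$\nabla\ln f_W(Y)=\frac{\sigma}{1-\sigma^2}\big(\mathbb E[X\mid\mathcal W,Y]-\sigma Y\big).$$

Given $Y$ alone, $X$ is Gaussian with mean $\sigma Y$ and covariance $(1-\sigma^2)\mathrm{Id}$. Any law whose mean differs from $\sigma Y$ by $v$ has relative entropy at least $|v|^2/(2(1-\sigma^2))$ with respect to this Gaussian. Therefore

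$$\mathbb E|\nabla\ln f_W(Y)|^2\le c_\sigma I(X;\mathcal W\mid Y)\le c_\sigma D_t.$$

By Cauchy–Schwarz, it remains to prove

$$\mathbb E|\bar w(Y)|^2\le3^k\tau\big(\mathbb E\operatorname{vis}_t(\Theta)+1/g\big). \tag{10}$$

*Step 2: two continuations of the stream.* Let primes denote a conditionally independent copy of $\mathcal S$ given $\mathcal W$. Then $|\bar w|^2=\mathbb E[\chi\chi'\langle w,w'\rangle\mid\mathcal W]$. By (3),

$$\langle w,w'\rangle=\sum_a\binom ma H_{m-a}(\Theta^{(a)})\diamond H_{m-a}(\Theta'^{(a)})=\sum_a\binom ma u_a\diamond u_a'+e_1.$$

Here $u_a=H_{m-a}(B_a\Theta^{(a)})$, and $e_1$ collects the corresponding terms with $1-B_a$. Conditional independence gives

$$\mathbb E\big[\|\Theta^{(a)\top}(1-B_a)\Theta'^{(a)}\|^2\mid\mathcal W\big]=\operatorname{tr}\big((1-B_a)\Sigma_a^2\big)\le\eta.$$

So $e_1$ is a polynomial of degree at most $2m$ with $\mathbb E[\|e_1\|_2\mid\mathcal W]\le3^m\sqrt\eta$.

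Define a linear map $Q_p$ on symmetric matrices, acting on symmetric tensors of order $p$, by

$$Q_p(vv^\top)=\sum_b\frac{\|\nabla^bH_p(v)\|^2}{b!}.$$

It sends positive semidefinite matrices to nonnegative polynomials, and $\int Q_p(\Gamma)=2^p\operatorname{tr}\Gamma$. Put

$$\Gamma_a=\Theta^{(a)\top}B_a\Theta^{(a)},\qquad q=\sum_a\binom maQ_{m-a}(\Gamma_a).$$

Then $\int q\le3^m\operatorname{vis}_t(\Theta)$. The second identity in (3) gives $|\langle w,w'\rangle|\le\frac12(q+q')+|e_1|$. Consequently, at every point $y$,

$$|\bar w|^2\le\mathbb E[\chi q\mid\mathcal W]+\mathbb E[\,|e_1|\mid\mathcal W]. \tag{11}$$

*Step 3: the advice.* We cannot yet apply (9), because $q$ depends on $\mathcal W$. Let $P$ project onto the right singular vectors of $\Theta^{(a)}$ with singular value above $\eta$. It is determined by $(\mathcal F_t,S)$ and has rank at most $\eta^{-2}$. Since $B_a$ has rank at most $1/\eta$,

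$$\|B_a\Theta^{(a)}(1-P)\|\le\sqrt\eta,\qquad\text{so}\qquad\|\Gamma_a-P\Gamma_aP\|_{\rm tr}\le2\sqrt\eta.$$

The positive semidefinite matrices of trace at most 1 on the range of $P$ have a $\sqrt\eta$-net, in trace norm, of size at most $(3/\sqrt\eta)^{\eta^{-4}}$. For each $a$, the advice names a net point $\tilde\Gamma_a$ nearest to $P\Gamma_aP$. In total this takes at most $\exp(\eta^{-5})$ values.

Define $\tilde q$ and $e_2$ in the same way as $q$, using $\tilde\Gamma_a$ and the matrix absolute value $|\Gamma_a-\tilde\Gamma_a|$ respectively. Then $\tilde q\ge0$ is determined by $\mathcal S$. Moreover $|q-\tilde q|\le e_2$ and $\int e_2\le3^{m+1}\sqrt\eta$. Inequality (11) becomes

$$|\bar w|^2\le\mathbb E[\chi\tilde q\mid\mathcal W]+\mathrm{Err},\qquad\mathrm{Err}=\mathbb E[\,|e_1|+e_2\mid\mathcal W]. \tag{12}$$

*Step 4: the error on stored items.* Take $s=g^4$. By (2) and Minkowski's inequality,

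$$\|\mathrm{Err}\|_s\le4(27s)^m\sqrt\eta\le4g^{-6}\le\frac1{3g}.$$

Markov's inequality gives $\gamma(\mathrm{Err}>1/g)\le\exp(-g^4)$. Now apply (4) conditionally on $\mathcal W$. Since $I(Y;\mathcal W)\le D_t$, the event $\mathrm{Err}(Y)>1/g$ has probability at most $(D_t+1)/g^4\le2/g^2$.

Jensen's inequality, (9) and (2) give $\mathbb E|\bar w(Y)|^4\le9^m\tau$. So this event contributes at most $3^m\sqrt{2\tau}/g$ to $\mathbb E|\bar w(Y)|^2$. Outside the event we use (12) and (9). Altogether,

$$\mathbb E|\bar w(Y)|^2\le3^m\tau\big(\mathbb E\operatorname{vis}_t(\Theta)+3\sqrt\eta\big)+\frac1g+\frac{3^m\sqrt{2\tau}}g,$$

which implies (10). ∎

**Proof of Lemma 4.** By Lemma 2, $\|\ell\|_2\le1$, and $\ell$ lies in a space of centered polynomials of degree at most $J$ that is determined by $\mathcal F_t$. This space has dimension $\kappa\le Jg^{72J^2}\le JN^{0.18}$. Let $\psi=(\psi_1,\dots,\psi_\kappa)$ be an orthonormal basis of it.

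The $n\ge N^{0.99}$ points $Y_j$ of the window are independent standard Gaussians, independent of $\mathcal F_t$. Using (2) for the fourth moments,

$$\mathbb E\,\ell(Y)\le\mathbb E\Big|\frac1n\sum_j\psi(Y_j)\Big|\le\sqrt{\kappa/n}\le N^{-1/4},$$

$$\mathbb E\,\ell(Y)^2\le1+\mathbb E\Big\|\frac1n\sum_j\psi(Y_j)\psi(Y_j)^\top-\mathrm{Id}\Big\|\le1+\frac{3^J\kappa}{\sqrt n}\le2.$$

The function $\ell$ is determined by $\mathcal S$, so the two left sides equal $\mathbb E\int f\ell$ and $\mathbb E\int f\ell^2$. Since $0\le f-\hat f\le f$, Cauchy–Schwarz gives $|\mathbb E\int(f-\hat f)\ell|\le\sqrt{2\pi_t}$. ∎

### 6.5 Sketch Size

**Proof of Theorem 2.** We have $\theta=O(J^2\Lambda/\ln N)$, so it suffices to show that $\theta\ge e^{-O(L)}$. We may assume $\theta\le1$. Then Lemma 1 gives $D_t\le g^2$ for every $t$.

For window $t$, let $Z$ collect the advice of Lemma 3 for all the tensors $\Theta_{t,k,j}$. There are at most $J^2$ of them, so $H(Z)\le J^2\eta^{-5}\le n$. Independence of the items gives

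$$I(Y;\mathcal S)\le\frac1n\,I(X_{tn+1},\dots,X_{(t+1)n};S\mid\mathcal F_t)+1.$$

By the chain rule, the average of the right side over $t$ is at most $LN/(gn)+1\le2L+1$. By (4), the average $\bar\pi$ of the $\pi_t$ satisfies

$$\bar\pi\le\frac{4L}{\ln\tau}=\frac{\alpha^2}{100}.$$

The advantage on window $t$ is $\mathbb E\int f\,(\phi-\int\phi)$. Because $0\le\phi\le1$, replacing $f$ by $\hat f$ costs at most $\pi_t$. Because $\|\hat f\|_2\le\sqrt\tau$, dropping the degrees above $J$ costs at most $\sqrt\tau\,\sigma^J\le\alpha/4$. Split the remaining degrees by Lemma 2, and apply Lemma 4 to the old part.

For each pair $(k,j)$, Lemmas 1–3 and Cauchy–Schwarz bound the average contribution of the new part by

$$\frac1g\sum_t\sqrt{c_\sigma3^J\tau D_t\big(\mathbb E\operatorname{vis}_t(\Theta_{t,k,j})+1/g\big)}\le\sqrt{6c_\sigma3^J\tau\,\theta}.$$

Less than a $1/g$ fraction of the items lie outside the windows. So (5) yields

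$$\alpha\le\frac1g+\bar\pi+\frac\alpha4+N^{-1/4}+\sqrt{2\bar\pi}+J^2\sqrt{6c_\sigma3^J\tau\,\theta}.$$

For large $N$, the first five terms sum to at most $\alpha/2$. Since $J=O(L)$ and $\tau=e^{O(L)}$, we conclude that $\theta\ge e^{-O(L)}$. ∎

**Proof of Corollary 2.1.** Since $\Lambda\ge L$, Theorem 2 gives $\Lambda e^{C\Lambda}\ge\ln N$. Hence $\Lambda=\Omega(\log\log N)$, which Theorem 1 matches with $E=\lfloor\log N\rfloor$. For constant $L$, Theorem 2 gives $\Lambda=\Omega(\log N)$, which Theorem 1 matches with $E=1$. ∎
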